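\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,parskip}
\usepackage[shortlabels]{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\sphere}{\mathbb{S}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\sfN}{\mathsf{N}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\rad}{\mathcal{R}}
\newcommand{\dw}{\,\underline{dw}}
\newcommand{\ip}[2]{\langle #1\mid #2\rangle}
\newcommand{\nm}[2]{\lVert #1\mid #2\rVert}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}

\title{How much ADZ smoothness survives\\ a change of variables?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
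\maketitle

\begin{abstract}
Schavemaker attributes the good approximability of Barron functions on $\R^n$ to a nonclassical ``ADZ'' smoothness. We study it locally, for $n\geq2$, in the form of integrals of ridge functions with H\"older profiles, and determine how many orders of it a $C^\infty$ change of variables destroys. For almost every third order Taylor polynomial the answer is exactly $n/2-1/3$. The maximum is $n/2$, attained by taking the logarithm of each coordinate. The minimum over nonlinear changes of variables is $1/2$. We also find the critical order for products.
\end{abstract}

\section{Introduction}

Let $n\geq2$ and let $\rad^*\{G\}(x)=\int G(w,\ip wx)\dw$ be the dual Radon transform, the integral being over the unit sphere of $\R^n$.

The Barron space $\B^\alpha$ consists of the Fourier transforms of integrable functions with a finite moment of order $\alpha$. For $\alpha\geq1$, shallow neural networks approximate its members at a rate whose exponent does not deteriorate with $n$ \cite{barron}. Schavemaker \cite{S} explains this by hidden smoothness. His main theorem is a chain $\B^\alpha\subset\mathsf L^\alpha\subset\sfN^\alpha$, where $\mathsf L^\alpha$ is what he calls an ADZ space and $\sfN^\alpha$ is a space of infinitely wide networks. Both measure $f=\rad^*\{G\}$ by a mixed norm of $h=\partial_t^\alpha G$, namely
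\[
\lVert h\rVert_{1,\infty}=\int\lVert h(w,\cdot)\rVert_\infty\dw .
\]
The Mellin multipliers that recover $h$ from $f$ lead him to credit a Barron function with $(n-1)/2$ nonclassical units of smoothness, on top of $\alpha$ classical ones.

Classical smoothness does not depend on the coordinates. How close can this chain be brought to having the same property? A change of variables preserves the $\alpha$ classical units, so the count above suggests that it costs at most $(n-1)/2$ orders. We show that it almost always costs more.

One point of terminology comes first. By ADZ smoothness of order $\alpha>0$ we mean that $f=\rad^*\{G\}$ near a given point, where the H\"older norm $\nm{G(w,\cdot)}{C^\alpha}$ is integrable in $w$. For integer $\alpha$ this is the local form of Schavemaker's $\sfN^\alpha$, with polynomials added (\S\,\ref{sec:relation}). Our proofs do not use the results of \cite{S}.

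Let $\Phi$ be a $C^\infty$ diffeomorphism near 0 with $\Phi(0)=0$, and let $\beta>0$. The \emph{loss} of $\Phi$ is the infimum of the $s\geq0$ such that $f\circ\Phi$ has order $\beta$ at 0 whenever $f$ has order $\beta+s$. Our main result (Theorem~\ref{thm:main}) says that, for every $\beta>0$,
\[
\loss(\Phi)=
\begin{cases}
\frac n2-\frac13&\text{for almost every third order Taylor polynomial of }\Phi,\\[2pt]
\frac n2&\text{for }\Phi(x)=(\ln(1+x_1),\ldots,\ln(1+x_n)).
\end{cases}
\]
Moreover, $\frac12\leq\loss(\Phi)\leq\frac n2$ unless $\Phi$ is linear near 0, and both bounds are attained.

In the two displayed cases the counterexamples are Barron functions. Hence a coordinate-free notion of smoothness fits between $\B^\alpha$ and $\sfN^\beta$, locally, if and only if $\alpha\geq\beta+n/2$ (Corollary~\ref{cor:free}). Asking for independence of coordinates thus brings back all of the $n/2$ classical derivatives that the ADZ spaces were designed to avoid.

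The exponent $1/3$ comes from the supremum in the mixed norm. For a topological reason, $\Phi$ bends some family of parallel hyperplanes into surfaces with a vanishing principal curvature. Generically, for every direction $w$ in an open set, one hyperplane normal to $w$ then has an inflectional contact with one of these surfaces, and the supremum selects that hyperplane. This distinguishes the ADZ scale from its two neighbours: a generic $\Phi$ loses $\frac n2$ orders in the Barron scale and $\frac n2-\frac12$ in the scale of variation spaces (Proposition~\ref{prop:neighbours}).

Three lines of earlier work are close to ours. The Beurling--Helson theorem and its quantitative forms \cite{BH,kahane} treat changes of variables in the Wiener algebra. E and Wojtowytsch \cite{EW} proved that only affine $C^1$ diffeomorphisms preserve the variation space of the ReLU. The mixed norm itself appears, in dual form, in comparisons of the Wasserstein distance with its max-sliced version \cite{BG,NS,zighem}. We return to these in \S\,\ref{sec:discussion}.

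Sections \ref{sec:conv} and \ref{sec:prelim} contain conventions and standard tools. In \S\,\ref{sec:adz} we define the loss and specify the generic maps. In \S\,\ref{sec:wave} we estimate the norm of a single bent wave from above and below. In \S\,\ref{sec:main} we deduce the main result, treat products, and compare with the literature. Two proofs are deferred to the appendices.

\section{Conventions}\label{sec:conv}

\begin{itemize}
\item $n\geq2$ and $\beta>0$ are fixed throughout, and $d=n-1$
\item $K(r)=\{x\in\R^n:|x|\leq r\}$, and $\underline{dw}$ is the surface measure on $\sphere^{n-1}$
\item smooth means $C^\infty$, and a \emph{phase} is a real smooth function without critical points
\item a \emph{change of variables} is a smooth diffeomorphism $\Phi$ between neighbourhoods of 0 in $\R^n$ with $\Phi(0)=0$; we put $\phi_v=\ip v\Phi$
\item $\hat u(\xi)=\int u(x)e^{-i\ip\xi x}dx$, and the \emph{spectrum} of $u$ is $\supp\hat u$
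\item for $\alpha=k+\gamma$ with $k\in\N_0$ and $0<\gamma\leq1$, and for a function $G$ on $\R$,
\[
\nm G{C^\alpha}=\sum_{j\leq k}\lVert G^{(j)}\rVert_\infty+\sup_{t\neq0}|t|^{-\gamma}\lVert G^{(k)}(\cdot+t)-G^{(k)}\rVert_\infty
\]
\item $\lambda\geq1$ is a frequency; the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ never depend on it
\item a \emph{bump} on a ball of radius $\rho$ is a smooth function supported in the ball whose derivatives of each order $j\geq0$ are $\lesssim_j\rho^{-j}$
\item symmetric matrices are identified with bilinear forms
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Waves}

A \emph{wave} is a function $g$ on $\R$ with $\lVert g\rVert_\infty\leq1$ and spectrum in $\{\frac12\leq|\tau|\leq2\}$; an example is $e^{it}$. We use three standard facts from Littlewood--Paley theory.

First, the multiplier $(i\tau)^j$ defines derivatives and antiderivatives $g^{(j)}$, $j\in\mathbb Z$, and each is a wave times a constant that depends only on $j$. Second, Bernstein's inequality gives
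\begin{equation}\label{eq:bernstein}
\nm u{C^\beta}\lesssim(1+\mu)^\beta\lVert u\rVert_\infty\qquad\text{if $u$ has spectrum in }[-4\mu,4\mu].
\end{equation}
Third, convolution with fixed Schwartz kernels splits any $G\in C^\alpha$ into the terms of a series
\begin{equation}\label{eq:LP}
G(t)=c_\alpha\nm G{C^\alpha}\sum_{\lambda=1,2,4,\ldots}\lambda^{-\alpha}g_\lambda(\lambda t).
\end{equation}
Here $g_\lambda$ is a wave for $\lambda\geq2$, while $g_1$ is bounded by 1 and has spectrum in $[-2,2]$.

Waves can be integrated by parts just like exponentials.

\begin{lem}\label{lem:parts}
Let $a\in C_c^\infty(\R^p)$, let $\Theta$ be real and smooth near $\supp a$, and let $M\in\N$. Suppose that the derivatives of $a$ of orders $0,\ldots,M$ and those of $\Theta$ of orders $2,\ldots,M+1$ are bounded by $c$ on $\supp a$. Then, for every wave $g$,
\[
\Bigl|\int a\,g(\Theta)\Bigr|\lesssim_{c,M,p}\int_{\supp a}(1+|\nabla\Theta|)^{-M}.
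\]
\end{lem}
\begin{proof}
Let $\eta\in C_c^\infty(\R^p)$ equal 1 on the unit ball. The part with amplitude $a\,\eta(\nabla\Theta)$ is bounded trivially. On the support of the remaining part $|\nabla\Theta|\geq1$, so the field $Y=\nabla\Theta/|\nabla\Theta|^2$ and its derivatives up to order $M$ are $O(1/|\nabla\Theta|)$. Integrate by parts $M$ times, using $g^{(j)}(\Theta)=\ip Y{\nabla[g^{(j-1)}(\Theta)]}$.
\end{proof}

\subsection{Radon transform}

Let $\rad\{F\}(w,t)$ be the integral of $F$ over the hyperplane $\ip wx=t$. Its Fourier transform in $t$ is $\tau\mapsto\hat F(\tau w)$. For $F\in C_c^\infty(\R^n)$ we have $F=\rad^*\{G\}$ with $G=c_n|\partial_t|^d\rad\{F\}$ \cite[Ch.~I]{helgason}; see \cite{ongie} for the use of this formula for networks.

\begin{lem}\label{lem:radon}
If $m>d+\beta$ is an integer, this $G$ satisfies
\[
\int\nm{G(w,\cdot)}{C^\beta}\dw\lesssim\lambda^{\beta+d}\Bigl(\lVert\rad\{F\}\rVert_{1,\infty}+\lambda^{-m}\sum_{|\gamma|=m}\lVert\rad\{\partial^\gamma F\}\rVert_{1,\infty}\Bigr).
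\]
\end{lem}
\begin{proof}
Let $u=\rad\{F\}(w,\cdot)$. By \eqref{eq:bernstein}, the dyadic block of $|\partial_t|^du$ at frequency $\mu\in2^{\mathbb Z}$ has $C^\beta$ norm
\[
\lesssim\mu^d(1+\mu)^\beta\min\{\lVert u\rVert_\infty,\ \mu^{-m}\lVert u^{(m)}\rVert_\infty\}.
\]
Sum the first bound over $\mu\leq\lambda$ and the second over $\mu>\lambda$. Finally, note that $u^{(m)}=\rad\{\ip w\nabla^mF\}(w,\cdot)$.
\end{proof}

\subsection{Partitions of unity}

We need the following form of Whitney's decomposition; cf.\ \cite[\S\,1.4]{hormander}.

\begin{lem}\label{lem:whitney}
Let $\rho:K(2r)\to(0,r/4]$ be $\frac1{10}$-Lipschitz, and let $\chi$ be smooth and supported in $K(r)$. Then $\chi$ is a finite sum of bumps $a_j$ on balls with centres $x_j\in K(r)$ and radii $\rho(x_j)$, and these balls have bounded overlap. The constants depend only on $n,r,\chi$.
\end{lem}
\begin{proof}
Take a maximal set of centres for which the balls of radii $\rho(x_j)/10$ are disjoint. The balls of radii $\rho(x_j)/2$ then cover $K(r)$. Intersecting balls of radii $\rho(x_j)$ have comparable sizes, which bounds the overlap. Take bumps $\eta_j\geq0$ on these balls that equal 1 on their concentric halves, and put $a_j=\chi\eta_j/\sum_i\eta_i$.
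\end{proof}

\section{ADZ smoothness at a point}\label{sec:adz}

\subsection{The definition}

\begin{defn}
Let $\alpha>0$. The space $\B^\alpha$ comprises the functions $f(x)=\int c(u)e^{i\ip ux}du$ with $\nm f{\B^\alpha}=\int(1+|u|)^\alpha|c(u)|\,du<\infty$. The space $\sfN^\alpha$ comprises the functions with
\[
\nm f{\sfN^\alpha}=\inf\Bigl\{\int\nm{G(w,\cdot)}{C^\alpha}\dw:\ G\text{ Borel},\ f=\rad^*\{G\}\Bigr\}<\infty .
\]
For any function space $X$, we write $f\in X_0$ if $f$ agrees near 0 with a member of $X$.
\end{defn}

The norm of $\sfN^\alpha$ dominates the uniform norm, and an absolutely convergent series can be summed profile by profile. So $\sfN^\alpha$ is a Banach space. It is invariant under invertible affine maps, by a substitution on the sphere.

Suppose that $f(x)=\int_{\R^n}H_u(\ip ux)\,du$, where each $H_u$ has spectrum in $[-4,4]$. Then polar coordinates and \eqref{eq:bernstein} give
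\begin{equation}\label{eq:polar}
\nm f{\sfN^\alpha}\lesssim\int(1+|u|)^\alpha\lVert H_u\rVert_\infty\,du .
\end{equation}
In particular $\B^\alpha\subset\sfN^\alpha$. For large $m$, the $C^m$ functions supported in a given ball embed continuously in both spaces.

\begin{defn}\label{def:loss}
$\loss(\Phi)=\inf\{s\geq0:f\circ\Phi\in\sfN^\beta_0\text{ for all }f\in\sfN^{\beta+s}\}$.
\end{defn}

\subsection{Two criteria}

\begin{lem}\label{lem:upper}
Let $\chi$ be smooth, compactly supported in the domain of $\Phi$, and equal to 1 near 0. Suppose that $\nm{\chi\,g(\lambda\phi_v)}{\sfN^\beta}\lesssim\lambda^{\beta+s}$, uniformly over waves $g$ and unit vectors $v$. Then $\loss(\Phi)\leq s$.
\end{lem}
\begin{proof}
Let $f=\rad^*\{G\}\in\sfN^\alpha$ with $\alpha>\beta+s$. Applying \eqref{eq:LP} to each profile gives
\[
\chi\cdot(f\circ\Phi)=c_\alpha\sum_\lambda\lambda^{-\alpha}\int\nm{G(v,\cdot)}{C^\alpha}\,\chi\,g_{\lambda,v}(\lambda\phi_v)\,\underline{dv}.
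\]
Each integral is a Bochner integral in the separable space of $C^m$ functions supported in $\supp\chi$, and hence in $\sfN^\beta$. The term $\lambda=1$ is smooth. The other terms have norms $\lesssim\lambda^{\beta+s-\alpha}$, which is summable.
\end{proof}

Lower bounds come from duality. A \emph{test} is a compactly supported complex measure $\nu$ such that
\[
|\nu(G(\ip w\cdot))|\leq\nm G{C^\beta}\qquad\text{for all }w\in\sphere^{n-1}\text{ and }G\in C^\beta .
\]
By Fubini's theorem, a test satisfies $|\nu(F)|\leq\nm F{\sfN^\beta}$. The restriction of a ridge function to an affine subspace is a ridge function whose profile has no larger norm. So a test on a subspace is also a test on $\R^n$.

\begin{lem}\label{lem:lower}
Let $Y$ be a Banach space and let $S:Y\to C(K(r))$ be a bounded linear map with values in $\sfN_0^\beta$. Then there is $r'\in(0,r]$ such that $|\nu(Sf)|\lesssim\nm fY$, uniformly over $f$ and over tests $\nu$ supported in $K(r')$. The same holds for bilinear maps.
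\end{lem}
\begin{proof}
Otherwise there are tests $\nu_j$ supported in $K(r/j)$ with $\lVert\nu_j\circ S\rVert\geq j$. For each $f$, the function $Sf$ agrees near 0 with some $F\in\sfN^\beta$, so $|\nu_j(Sf)|\leq\nm F{\sfN^\beta}$ for large $j$. This contradicts the uniform boundedness principle, which is applied twice in the bilinear case.
\end{proof}

Our maps $S$ will be compositions and products, which respect locally uniform convergence. For $Y=\sfN^\alpha$, averaging over small caps therefore extends the inequality to $f=G(\ip v\cdot)$, with $\nm G{C^\alpha}$ on the right. For $Y=\B^\alpha$ it extends likewise to $f=e^{i\ip u\cdot}$, with $(1+|u|)^\alpha$ on the right. We use Lemma~\ref{lem:lower} in these forms.

\subsection{Generic changes of variables}

For a phase $\phi$, let $\sigma_\phi(x)$ be the least absolute value of an eigenvalue of the form $D^2\phi(x)$ restricted to $\nabla\phi(x)^\perp$. Up to the factor $|\nabla\phi|$, it is the smallest absolute principal curvature of the level surface through $x$.

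Let $\Pi(x)$ be the orthogonal projection onto $\nabla\phi(x)^\perp$ and let $c>\sup\lVert D^2\phi\rVert$. Then $\sigma_\phi$ is the least singular value of the smooth matrix function
\begin{equation}\label{eq:Q}
Q=\Pi\,D^2\phi\,\Pi+c(1-\Pi).
\end{equation}
In particular $\sigma_\phi$ is Lipschitz on closed balls.

Replacing $\Phi$ by $D\Phi(0)^{-1}\Phi$ does not change the loss, so we normalize $D\Phi(0)$ to be the identity. For a unit vector $v$ we then have $\nabla\phi_v(0)=v$. Put
\[
H_v=D^2\phi_v(0),\qquad T_v=D^3\phi_v(0),\qquad Z_v=\{u\perp v:H_vu\in\R v\}.
\]
Thus $Z_v$ is the null space of the second fundamental form of the surface $\{\phi_v=0\}$ at 0.

\begin{defn}
$\Phi$ is \emph{generic} if the following two conditions hold.
\begin{enumerate}[label=(G\arabic*)]
\item For all unit $v$ and all nonzero $u,u'\in Z_v$, the linear form
\[
T_v(u,u',\cdot)-2H_v(u,v)H_v(u',v)\ip v\cdot
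\]
is nonzero.
\item For some unit $v$ and some $u\in Z_v$, the matrix $H_v$ is invertible and $T_v(u,u,u)\neq0$.
\end{enumerate}
\end{defn}

\begin{lem}\label{lem:generic}
(G1) and (G2) hold for Lebesgue almost every $(D^2\Phi(0),D^3\Phi(0))$.
\end{lem}
\begin{proof}
See Appendix~\ref{app:generic}.
\end{proof}

The conditions are semialgebraic, so they also hold on an open dense set.

\begin{lem}\label{lem:volume}
Under (G1) there is $r>0$ such that $|\{x\in K(2r):\sigma_{\phi_v}(x)\leq t\}|\lesssim t$, uniformly in $t>0$ and in the unit vector $v$.
\end{lem}
\begin{proof}
Let $Q_v$ be the matrix \eqref{eq:Q} for $\phi_v$, with the same $c$ for all $v$. Then $\ker Q_v(0)=Z_v$. For $u\in Z_v$, the derivative of $\Pi u$ at 0 in the direction $z$ is
\[
-H_v(u,z)v=-H_v(u,v)\ip vz\,v .
\]
Hence the form in (G1) is the differential of $x\mapsto\ip{Q_v(x)u}{u'}$ at 0.

Consider the map $(x,u)\mapsto Q_v(x)u\in\R^n$, with $u\in\sphere^{n-1}$, at a zero of the form $(0,u)$. Let $u'$ be orthogonal to the range of its differential. Varying $u$ shows that $u'\in Z_v$, and varying $x$ then shows that $u'=0$, by (G1). So the map is a submersion at each such zero.

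The set of pairs $(u,v)$ is compact. The implicit function theorem, with $v$ as a parameter, therefore gives $r>0$ such that
\[
|\{(x,u)\in K(2r)\times\sphere^{n-1}:|Q_v(x)u|\leq t\}|\lesssim t^n
\]
uniformly in $v$. If $\sigma_{\phi_v}(x)\leq t\leq1$, then $|Q_v(x)u|\lesssim t$ for all $u$ in a cap of measure $\asymp t^{n-1}$. The claim follows by Fubini's theorem; it is trivial for $t>1$.
\end{proof}

\subsection{Discussion}\label{sec:relation}

Let $\alpha\in\N$. By Taylor's formula, $f\in\sfN_0^\alpha$ if and only if, on some ball $K(r)$,
\[
f(x)=P(x)+\int\!\!\int_{-r}^rh(w,b)\,\frac{(\ip wx-b)_+^{\alpha-1}}{(\alpha-1)!}\,db\dw ,
\]
where $\lVert h\rVert_{1,\infty}<\infty$ and $P$ is a polynomial of degree less than $\alpha$.

In \cite[Def.~6.2]{S} there is no $P$, and one $h$ must serve for all $r$. Letting $r\to0$ then forces $f(0)=0$, so a correction such as $P$ is needed if the space is to contain $\B^\alpha$. Our space is locally the larger one, so our Barron counterexamples also apply to that definition, and to every space lying locally between $\B^\beta$ and $\sfN^\beta$. We make no separate claim about the Mellin transform definition of $\mathsf L^\alpha$.

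\section{Bent waves \& dual Radon transform}\label{sec:wave}

The two criteria reduce our problem to a single frequency. The next theorem deals with that case.

\begin{theorem}\label{thm:wave}
\leavevmode
\begin{enumerate}[(a)]
\item Let $\phi$ be a phase on $K(2r)$ and let $\chi$ be smooth and supported in $K(r)$. For every wave $g$,
\[
\nm{\chi\,g(\lambda\phi)}{\sfN^\beta}\lesssim\lambda^{\beta+(n-1)/2}\int_{K(2r)}\bigl(\sigma_\phi(x)+\lambda^{-1/3}\bigr)^{-3/2}dx .
\]
The constant depends on $\phi$ only through a lower bound for $|\nabla\phi|$ and upper bounds for finitely many derivatives.
\item Let $\phi$ be a phase near $x_0\in\R^p$, $p\geq2$, with $D^2\phi(x_0)$ invertible. Put $X=(D^2\phi)^{-1}\nabla\phi$ and $q=\ip X{\nabla\phi}$, and let
\[
\vartheta=\begin{cases}0&\text{if $q$ vanishes identically near }x_0,\\ 1/3&\text{if }q(x_0)=0\text{ and }\ip X{\nabla q}(x_0)\neq0,\\ 1/2&\text{otherwise.}\end{cases}
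\]
Then every neighbourhood of $x_0$ in $\R^p$ supports tests $\nu_\lambda$ with
\[
|\nu_\lambda(e^{i\lambda\phi})|\gtrsim\lambda^{\beta+p/2-\vartheta}.
\]
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:wave}}

\fbox{Proof of (a)}

We cut $\chi\,g(\lambda\phi)$ into pieces of two kinds. On a piece of the first kind the phase is linear up to a bounded error.

\begin{lem}\label{lem:flat}
Let $a$ be a bump on a ball $K(c)$ with $c\asymp1$. Let $E$ be real and smooth, with derivatives of each order $j\geq0$ that are $\lesssim_j1$ on $\supp a$. Let $z=L(x-x_0)$ with $L$ invertible, and suppose that $\lVert L\rVert\lesssim\lambda$ and $|\xi|\lesssim\lambda$. Then, for every wave $g$ and every $t_0\in\R$,
\[
\nm{x\mapsto a(z)\,g(t_0+\ip\xi x+E(z))}{\sfN^\beta}\lesssim\lambda^\beta .
\]
\end{lem}
\begin{proof}
Let $\hat\kappa$ be smooth, supported in $\{\frac14\leq|\tau|\leq4\}$, and equal to 1 near $\{\frac12\leq|\tau|\leq2\}$. For $y\in\R^n$ define a function $\kappa_y$ on $\R$ by
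\[
\hat\kappa_y(\tau)=\hat\kappa(\tau)\Bigl(\frac{|\tau|}{2\pi}\Bigr)^n\int a(z)e^{i\tau E(z)}e^{-i\tau\ip yz}dz .
\]
Integration by parts in $z$ shows that $\hat\kappa_y$ and its first two derivatives are $O((1+|y|)^{-M})$ for every $M$. The same bound therefore holds for $\lVert\kappa_y\rVert_1$. Moreover,
\begin{equation}\label{eq:flat}
a(z)\,\kappa(t+E(z))=\int\kappa_y(t+\ip yz)\,dy,
\end{equation}
since both sides have the Fourier transform $\hat\kappa(\tau)a(z)e^{i\tau E(z)}$ in $t$.

Convolve \eqref{eq:flat} with $g=g*\kappa$ and put $t=t_0+\ip\xi x$. Our function becomes an integral over $y$ of translates of $g*\kappa_y$, evaluated at $\ip{\xi+L^{\mathsf T}y}x$. By \eqref{eq:polar}, with the substitution $u=\xi+L^{\mathsf T}y$, its norm is
\[
\lesssim\int(1+|\xi+L^{\mathsf T}y|)^\beta(1+|y|)^{-M}dy\lesssim\lambda^\beta .\qedhere
\]
\end{proof}

On a piece of the second kind the curvature is large enough for a stationary phase bound.

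\begin{lem}\label{lem:curved}
Fix a sufficiently small $\varepsilon>0$. Let $x_0\in K(r)$ satisfy $\sigma:=\sigma_\phi(x_0)\geq\lambda^{-1/3}$. Let $a$ be a bump on the ball about $x_0$ of radius $\rho\in[\varepsilon\sigma,2\varepsilon\sigma]$. Then $F=a\,g(\lambda\phi)$ satisfies
\[
\nm F{\sfN^\beta}\lesssim_\varepsilon\lambda^{\beta+d/2}\rho^{n-3/2}.
\]
\end{lem}
\begin{proof}
Since $1/\rho\lesssim\lambda$, each $\lambda^{-|\gamma|}\partial^\gamma F$ is a sum of boundedly many functions of the same form as $F$. By Lemma~\ref{lem:radon} it is enough to prove that
\begin{equation}\label{eq:goal}
\lVert\rad\{F\}\rVert_{1,\infty}\lesssim\lambda^{-d/2}\rho^{d-1/2}.
\end{equation}
After a rigid motion, $x_0=0$ and $\nabla\phi(0)=ce_n$ with $c\asymp1$. Write $x=(y,x_n)$ and $w=(w',w_n)$, and put
\[
A=D_y^2\phi(0),\qquad h=\nabla_y\partial_n\phi(0).
\]
Then $\lVert A^{-1}\rVert=1/\sigma$ and $|\det A|\lesssim\sigma$.

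\emph{Far directions.} The projection of $\nabla\phi(0)$ onto $w^\perp$ has length $c|w'|$. So there is $C_1$, independent of $\varepsilon$, such that for $|w'|\geq C_1\rho$ the gradient of $\phi$ along $w^\perp$ has length $\gtrsim\rho$ on $\supp a$. Apply Lemma~\ref{lem:parts} on a hyperplane normal to $w$, after dilating by $\lambda^{1/2}$. It gives
\[
|\rad\{F\}(w,t)|\lesssim\rho^d(\lambda^{1/2}\rho)^{-M}\lesssim\rho^d\lambda^{-M/6}.
\]
With $M=3d$ this is acceptable for \eqref{eq:goal}.

\emph{Near directions.} Let $|w'|<C_1\rho$, which is at most $\frac12$ for small $\varepsilon$. A hyperplane normal to $w$ that meets $\supp a$ is a graph $x_n=b+\ip\xi y$ with $|\xi|\leq2C_1\rho$ and $|b|\leq2\rho$. Here $\xi=-w'/w_n$, and $\underline{dw}\asymp d\xi$ on each of the two caps.

Put $\psi(y)=\phi(y,b+\ip\xi y)$. For $|y|\leq\rho$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
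D^2\psi=A+O(\rho),\qquad\nabla\psi=Ay+bh+c\xi+O(\rho^2),
\end{equation}
with constants independent of $\varepsilon$. We choose $\varepsilon$ so small that $\lVert D^2\psi-A\rVert\leq\sigma/2$. From now on constants may depend on $\varepsilon$.

Substitute $y=W\zeta$ with $W=(\lambda|A|)^{-1/2}$, where $|A|=(A^2)^{1/2}$, and put $\Theta(\zeta)=\lambda\psi(W\zeta)$. We have
\[
\lVert W\rVert=(\lambda\sigma)^{-1/2}\leq\lambda^{-1/3}\lesssim\rho .
\]
So, as functions of $\zeta$, the amplitude has bounded derivatives and $\Theta$ has bounded derivatives of orders $\geq3$. The Hessian of $\Theta$ is within $\frac12$ of the orthogonal matrix $A|A|^{-1}$. On the convex set $\{|W\zeta|\leq\rho\}$ the map $\nabla\Theta$ is therefore injective, with Jacobian at least $2^{-d}$ in absolute value. Since $n>d$, it follows that
\begin{equation}\label{eq:jac}
\int_{|W\zeta|\leq\rho}(1+|\nabla\Theta|)^{-n}d\zeta\lesssim1 .
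\end{equation}

Let $\Delta(\xi)$ be the distance from $cA^{-1}\xi$ to the segment $[-2\rho,2\rho]A^{-1}h$. By \eqref{eq:taylor}, $|A^{-1}\nabla\psi|\geq\Delta(\xi)-O(\rho)$. Also
\[
|\nabla\Theta|\geq(\lambda\sigma)^{1/2}|A^{-1}\nabla\psi|\gtrsim|A^{-1}\nabla\psi|/\rho .
\]
Hence $1+|\nabla\Theta|\gtrsim1+\Delta(\xi)/\rho$. Lemma~\ref{lem:parts} with $M=2n$ and \eqref{eq:jac} now yield a bound that is free of $b$:
\begin{equation}\label{eq:sup}
\lVert\rad\{F\}(w,\cdot)\rVert_\infty\lesssim\lambda^{-d/2}|\det A|^{-1/2}\bigl(1+\Delta(\xi)/\rho\bigr)^{-n}.
\end{equation}

The segment has length $\lesssim\rho/\sigma$, so it is covered by $O(1/\sigma)$ balls of radius $\rho$. Thus
\[
\int_{\R^d}\bigl(1+\Delta(\xi)/\rho\bigr)^{-n}d\xi\lesssim|\det A|\,\rho^d/\sigma .
\]
The near directions therefore contribute $\lesssim\lambda^{-d/2}|\det A|^{1/2}\rho^d/\sigma$. As $|\det A|\lesssim\sigma\asymp\rho$, this proves \eqref{eq:goal}.
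\end{proof}

Now apply Lemma~\ref{lem:whitney} with $\rho(x)=\varepsilon(\sigma_\phi(x)+\lambda^{-1/3})$ and $\varepsilon$ small, and write $\rho_j=\rho(x_j)$. We claim that
\[
\nm{a_j\,g(\lambda\phi)}{\sfN^\beta}\lesssim\lambda^{\beta+d/2}\rho_j^{n-3/2}\qquad\text{for all }j.
\]
If $\sigma_\phi(x_j)\geq\lambda^{-1/3}$, this is Lemma~\ref{lem:curved}.

Otherwise $\rho_j\asymp\lambda^{-1/3}$, and the claimed bound is $\asymp\lambda^{\beta+n/6}$. Split $a_j$ into $O(\lambda^{n/6})$ bumps on balls of radius $\lambda^{-1/2}$. For each of them pick $x_0$ in its support. Lemma~\ref{lem:flat} applies with $z=\lambda^{1/2}(x-x_0)$ and $\xi=\lambda\nabla\phi(x_0)$, and with $E$ the remainder of the first order Taylor expansion of $\lambda\phi$ at $x_0$. Each piece has norm $\lesssim\lambda^\beta$, which proves the claim.

Finally, bounded overlap gives $\sum_j\rho_j^{n-3/2}\lesssim\int_{K(2r)}\rho(x)^{-3/2}dx$. This proves (a).

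\fbox{Proof of (b)}

We test $e^{i\lambda\phi}$ against a piece of itself of thickness $\delta=\lambda^{-\vartheta}$.

\emph{The test function.} Let $\xi_0=\nabla\phi(x_0)$. Shrink the neighbourhood so that $\nabla\phi$ maps it diffeomorphically onto a ball $\Omega$ about $\xi_0$ of radius less than $|\xi_0|/2$, with an inverse $\Xi$ that is smooth on $\overline\Omega$. For a unit vector $w$ and $\rho w\in\Omega$, put $b(w,\rho)=\ip w{\Xi(\rho w)}$. With $X$ and $q$ evaluated at $\Xi(\rho w)$,
\[
\partial_\rho\,\Xi(\rho w)=X/\rho,\qquad\partial_\rho b=q/\rho^2 .
\]
If $\vartheta=1/3$, the implicit function theorem gives a smooth function $R$ near $w_0=\xi_0/|\xi_0|$ with $R(w_0)=|\xi_0|$ and $q(\Xi(R(w)w))=0$. In the other cases let $R\equiv|\xi_0|$. Choose a small closed cap $\Gamma$ about $w_0$ and $\varepsilon>0$ such that
\[
\Omega'=\{\rho w:w\in\Gamma,\ |\rho-R(w)|\leq2\varepsilon\}\subset\Omega .
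\]
Write $b_0(w)=b(w,R(w))$ and $\omega=1+|\rho-R(w)|/\delta$. On $\Omega'$ we have
\begin{equation}\label{eq:b}
|b(w,\rho)-b_0(w)|\lesssim\omega^2/(\lambda\delta).
\end{equation}
Indeed, the left side is 0 for $\vartheta=0$, is $O(\omega^2\delta^2)$ for $\vartheta=\frac13$, and is $O(\omega\delta)$ for $\vartheta=\frac12$.

Let $\eta_1,\eta_2\geq0$ be smooth and nonzero, supported in the interior of $\Gamma$ and in $[-1,1]$ respectively. Put
\[
A(\rho w)=\eta_1(w)\,\eta_2\Bigl(\frac{\rho-R(w)}{\varepsilon\delta}\Bigr),\qquad a=A\circ\nabla\phi,\qquad\Psi=a\,e^{i\lambda\phi}.
\]
Then $\int e^{i\lambda\phi}\,\overline\Psi=\int a\asymp\delta$. It suffices to show that
\begin{equation}\label{eq:test}
\Bigl|\int G(\ip wx)\overline{\Psi(x)}\,dx\Bigr|\lesssim\lambda^{-\beta-p/2}\nm G{C^\beta}\qquad\text{for all }w\text{ and }G,
\end{equation}
for then a small constant multiple of $\lambda^{\beta+p/2}\,\overline\Psi\,dx$ is the required test.

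\emph{Its Fourier transform.} The derivatives of $a$ of order $j$ are $\lesssim\delta^{-j}\leq\lambda^{j/2}$. Let $\tilde a$ be any amplitude that obeys these bounds and is supported in $\supp a$. Dilate by $\lambda^{1/2}$, apply Lemma~\ref{lem:parts}, and use $\nabla\phi$ as the variable of integration. This gives, for every $M$,
\begin{equation}\label{eq:ft}
\Bigl|\int\tilde a\,e^{i\lambda(\phi-\ip\xi x)}dx\Bigr|\lesssim\lambda^{-p/2}\bigl(1+\lambda^{1/2}\dist(\xi,\supp A)\bigr)^{-M}.
\end{equation}

Fix $w$. Since the sign of $w$ is immaterial, either $w\in\Gamma$, or the line $\R w$ misses $\Omega'$. Let $b_0=b_0(w)$ in the first case and $b_0=0$ in the second. Put $u=\rad\{\Psi\}(w,\cdot)$. For $\rho\in\R$, the Fourier transforms of $u$ and of $(t-b_0)u$ at $\lambda\rho$ are
\[
I(\rho)=\int a\,e^{i\lambda(\phi-\rho\ip wx)}dx,\qquad J(\rho)=\int(\ip wx-b_0)\,a\,e^{i\lambda(\phi-\rho\ip wx)}dx .
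\]
If $\rho w\notin\Omega'$, then $\dist(\rho w,\supp A)\gtrsim1+|\rho|$. So, for every $M$,
\begin{equation}\label{eq:tail}
|I(\rho)|+|J(\rho)|\lesssim\lambda^{-M}(1+|\rho|)^{-M}\qquad(\rho w\notin\Omega').
\end{equation}

Now let $\rho w\in\Omega'$. Since $R$ is Lipschitz and $\delta\geq\lambda^{-1/2}$, the bracket in \eqref{eq:ft} is $\gtrsim\omega$. We can write
\[
\ip wx-b(w,\rho)=\ip{Y(x)}{\nabla\phi(x)-\rho w},\qquad Y(x)=\int_0^1D\Xi\bigl((1-t)\rho w+t\nabla\phi(x)\bigr)^{\mathsf T}w\,dt,
\]
and the derivatives of $Y$ are bounded uniformly in $\rho$ and $w$. One integration by parts gives
\[
J(\rho)=(b(w,\rho)-b_0)\,I(\rho)+\frac i\lambda\int\operatorname{div}(aY)\,e^{i\lambda(\phi-\rho\ip wx)}dx .
\]
Apply \eqref{eq:ft} to $a$ and to $\delta\operatorname{div}(aY)$, and use \eqref{eq:b}. We obtain
\begin{equation}\label{eq:core}
|I(\rho)|+\lambda\delta\,|J(\rho)|\lesssim\lambda^{-p/2}\omega^{-1}\qquad(\rho w\in\Omega').
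\end{equation}

\emph{Conclusion.} Note that $\int\omega^{-2}d\rho\lesssim\delta$. The Cauchy--Schwarz inequality, Plancherel's theorem, \eqref{eq:tail} and \eqref{eq:core} give
\[
\lVert u\rVert_1^2\lesssim\frac1{\lambda\delta}\int\bigl(1+\lambda^2\delta^2(t-b_0)^2\bigr)|u|^2dt\lesssim\frac1\delta\int\bigl(|I|^2+\lambda^2\delta^2|J|^2\bigr)d\rho\lesssim\lambda^{-p}.
\]
Let $P$ be the Fourier multiplier $\eta(\tau/\lambda)$, where $\eta$ is smooth, real, even, equal to 1 near 0, and supported in $\{|\tau|\leq|\xi_0|/4\}$. Jackson's inequality gives $\lVert G-PG\rVert_\infty\lesssim\lambda^{-\beta}\nm G{C^\beta}$. By \eqref{eq:tail}, the Fourier transform of $Pu$ and its derivative are $O(\lambda^{-M})$ for every $M$, and hence so is $\lVert Pu\rVert_1$. Now \eqref{eq:test} follows from
\[
\int G\,\bar u=\int(G-PG)\,\bar u+\int G\,\overline{Pu}.
\]
This completes the proof of Theorem~\ref{thm:wave}. \qed

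\section{Barron spaces \& changes of variables}\label{sec:main}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $n\geq2$ and $\beta>0$, and let $\Phi$ be a change of variables.
\begin{enumerate}[(a)]
\item If $\Phi$ is linear near 0, then $\loss(\Phi)=0$. Otherwise $\frac12\leq\loss(\Phi)\leq\frac n2$.
\item If $\Phi$ is generic, then $\loss(\Phi)=\frac n2-\frac13$.
\item If $\Phi(x)=(\ln(1+x_1),\ldots,\ln(1+x_n))$, then $\loss(\Phi)=\frac n2$.
\item If $\Phi(x)=x+(x_1^2+\cdots+x_k^2)e_n$ with $1\leq k<n$, then $\loss(\Phi)=\frac k2$.
\end{enumerate}
In (b) and (c), for every $s\in[0,\loss(\Phi))$ there is $f\in\B^{\beta+s}$ with $f\circ\Phi\notin\sfN_0^\beta$.
\end{theorem}

Call a set of germs of functions at 0 \emph{coordinate-free} if it is closed under composition with all changes of variables.

\begin{cor}\label{cor:free}
A coordinate-free set $X$ with $\B_0^\alpha\subset X\subset\sfN_0^\beta$ exists if and only if $\alpha\geq\beta+n/2$.
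\end{cor}
\begin{proof}
The condition is necessary by the last sentence of Theorem~\ref{thm:main}, applied to (c).

Conversely, let $F=\chi e^{i\ip u\Phi}$, where $\chi$ is a cut-off, and let $\lambda=1+|u|$. The Cauchy--Schwarz inequality and Plancherel's theorem give
\begin{equation}\label{eq:wiener}
\nm F{\B^\beta}\lesssim\lambda^\beta\,\bigl\lVert(1+|\xi|/\lambda)^{-n}\bigr\rVert_2\,\bigl\lVert(1+|\xi|/\lambda)^{n+\beta}\hat F\bigr\rVert_2\lesssim\lambda^{\beta+n/2}.
\end{equation}
Integrating in $u$ shows that $f\circ\Phi\in\B_0^\beta\subset\sfN_0^\beta$ for all $f\in\B^\alpha$ and all $\Phi$. These germs form the required set $X$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\fbox{Upper bounds}

Linear maps preserve $\sfN^\beta$, so their loss is 0. In the other cases we use Lemma~\ref{lem:upper}. Theorem~\ref{thm:wave}(a) applies to the phases $\phi_v$, uniformly over unit vectors $v$. The integral there is always $\lesssim\lambda^{1/2}$, so $\loss(\Phi)\leq n/2$.

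If $\Phi$ is generic, take $r$ from Lemma~\ref{lem:volume}. With $t=\lambda^{-1/3}$, the integral is
\[
\lesssim\sum_{j\geq0}(2^jt)^{-3/2}\,2^jt\lesssim\lambda^{1/6}.
\]
Hence $\loss(\Phi)\leq\frac{n-1}2+\frac16=\frac n2-\frac13$.

For (d), split $\chi$ into $O(\lambda^{k/2})$ pieces by a partition of unity at scale $\lambda^{-1/2}$ in $x_1,\ldots,x_k$. Lemma~\ref{lem:flat} applies to each piece, with $L$ the dilation of these $k$ variables by $\lambda^{1/2}$. Hence $\loss(\Phi)\leq k/2$.

\fbox{Lower bounds in (b) and (c)}

Suppose that $f\circ\Phi\in\sfN_0^\beta$ for all $f\in\B^{\beta+s}$. By Lemma~\ref{lem:lower}, $|\nu(e^{i\lambda\phi_v})|\lesssim\lambda^{\beta+s}$ for all tests $\nu$ supported in some ball about 0. If $D^2\phi_v(0)$ is invertible, Theorem~\ref{thm:wave}(b) with $p=n$ and $x_0=0$ gives $s\geq n/2-\vartheta$. It remains to choose $v$.

For (b), take $v$ and $u$ from (G2). Then $X(0)=H_v^{-1}v$ is a nonzero multiple of $u$, so $q(0)=0$. Differentiating $q=\ip{(D^2\phi_v)^{-1}\nabla\phi_v}{\nabla\phi_v}$ gives
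\[
\ip X{\nabla q}=2q-D^3\phi_v(X,X,X),
\]
which is nonzero at 0 by (G2). Thus $\vartheta=1/3$.

For (c), take a unit vector $v$ with nonzero entries and $\sum_iv_i=0$. The Hessian of $\phi_v$ is diagonal, with the nonzero entries $-v_i/(1+x_i)^2$. Hence $X_i=-(1+x_i)$ and $q=-\sum_iv_i=0$. Thus $\vartheta=0$.

\fbox{Lower bounds in (a) and (d)}

Suppose that $f\circ\Phi\in\sfN_0^\beta$ for all $f\in\sfN^{\beta+s}$. If $P$ is a real polynomial, then $e^{i\lambda P}$ times a cut-off has $C^{\beta+s}$ norm $\lesssim\lambda^{\beta+s}$. By Lemma~\ref{lem:lower} there is a ball $K(r')$ such that $|\nu(e^{i\lambda P(\phi_v)})|\lesssim_P\lambda^{\beta+s}$ for all tests $\nu$ supported in it.

Now restrict $P(\phi_v)$ to an affine subspace of dimension $p\geq2$. Suppose that the restriction has a nonzero gradient and an invertible Hessian at some interior point of $K(r')$. Since $\vartheta\leq\frac12$, Theorem~\ref{thm:wave}(b) then gives $s\geq(p-1)/2$.

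For (d), take $v=e_n$, $P(t)=t+t^2$, the point 0, and the span of $e_1,\ldots,e_k,e_n$. This gives $s\geq k/2$.

For (a), pick an interior point $x_0$ of $K(r')$ with $D^2\Phi(x_0)\neq0$. All derivatives below are taken at $x_0$. We claim that there are $v$ and $u\perp\nabla\phi_v$ with $D^2\phi_v\,u\neq0$.

Otherwise each $D^2\phi_v$ is a multiple of $\nabla\phi_v\otimes\nabla\phi_v$. For independent $v$ and $v'$, these tensors for $v$, $v'$ and $v+v'$ are linearly independent. Linearity of $v\mapsto D^2\phi_v$ then forces $D^2\Phi=0$, a contradiction.

Write $H=D^2\phi_v$, and choose $z$ with $\ip z{\nabla\phi_v}\neq0$ and $H(u,z)\neq0$. Let $P(t)=t+\frac c2(t-\phi_v(x_0))^2$. On the plane $x_0+\R u+\R z$, the function $P(\phi_v)$ has a nonzero gradient at $x_0$. Its Hessian determinant in the basis $u,z$ is
\[
H(u,u)\bigl(H(z,z)+c\ip z{\nabla\phi_v}^2\bigr)-H(u,z)^2,
\]
which is nonzero for a suitable $c$. Hence $s\geq1/2$. \qed

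\subsection{Products}

The Barron spaces are algebras. The same estimates show how far the ADZ scale is from sharing this property.

\begin{theorem}\label{thm:product}
Let $\alpha_1,\alpha_2,\beta>0$. The inclusion $\sfN_0^{\alpha_1}\cdot\sfN_0^{\alpha_2}\subset\sfN_0^\beta$ holds if
\[
\beta<\min\{\alpha_1,\ \alpha_2,\ \alpha_1+\alpha_2-1\}.
\]
It fails if $\beta>\alpha_1+\alpha_2-1$, and it fails if $\beta\geq\min\{\alpha_1,\alpha_2\}$. In particular, no $\sfN_0^\alpha$ is an algebra.
\end{theorem}
\begin{proof}
\emph{The inclusion.} Expand both factors as in the proof of Lemma~\ref{lem:upper}. Apart from one smooth term, and up to exchanging the factors, we must estimate
\[
\chi\,g(\lambda\ip vx)\,\tilde g(\mu\ip{v'}x),\qquad1\leq\mu\leq\lambda,
\]
where $g$ is a wave and $\tilde g$ has bounded derivatives. Split $\chi$ into $O(\mu)$ slabs of width $1/\mu$ normal to $v'$. On each slab apply Lemma~\ref{lem:flat}, with $E=0$, with $L$ the dilation by $\mu$ along $v'$, and with $\tilde g$ absorbed into the bump. The total norm is $\lesssim\mu\lambda^\beta$. Under our hypothesis the dyadic sum $\sum_{\mu\leq\lambda}\lambda^{\beta-\alpha_1}\mu^{1-\alpha_2}$ converges, and so does the sum with $\alpha_1$ and $\alpha_2$ exchanged.

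\emph{Failure for $\beta>\alpha_1+\alpha_2-1$.} On the $x_1x_2$-plane, the phase $\ln(1+x_1)-\ln(1+x_2)$ has $\vartheta=0$. So there are tests near 0 whose values on $(1+x_1)^{i\lambda}(1+x_2)^{-i\lambda}$ have modulus $\gtrsim\lambda^{\beta+1}$. If the inclusion holds, Lemma~\ref{lem:lower} bounds these values by $O(\lambda^{\alpha_1+\alpha_2})$.

\emph{Failure for $\beta\geq\min\{\alpha_1,\alpha_2\}$.} It suffices to show that multiplication by $x_2$ does not map $\sfN^\beta$ into $\sfN_0^\beta$. We work on the $x_1x_2$-plane and fix $r\in(0,1]$. Choose $\psi\in C_c^\infty(-1,1)$, orthogonal to the polynomials of degree $\leq\lceil\beta\rceil$, with $\int t_+^\beta\psi(t)\,dt=1$. Choose $\eta\in C_c^\infty(-\frac r2,\frac r2)$ with $\int\eta=0$ and $\int y\eta(y)\,dy=1$. For $\lambda\geq2/r$ let
\[
\nu_\lambda(F)=\lambda^\beta\iint F(t/\lambda,y)\,\psi(t)\eta(y)\,dt\,dy .
\]
Let $w\in\sphere^1$ and $\nm G{C^\beta}\leq1$. Then
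\[
\nu_\lambda(G(\ip w\cdot))=\int U(w_2y)\eta(y)\,dy,\qquad U(z)=\lambda^\beta\int G(z+w_1t/\lambda)\psi(t)\,dt .
\]
By Taylor's formula, $U$ has an antiderivative that is $O(1/\lambda)$. If $|w_2|\leq1/\lambda$, then $|w_1|\geq\frac12$, and moving a derivative onto $\psi$ gives $U'=O(\lambda)$. Therefore
\[
|\nu_\lambda(G(\ip w\cdot))|\lesssim\min\{\lambda|w_2|,\ 1/(\lambda|w_2|)\}.
\]
So the sum of $\nu_\lambda$ over any $j$ distinct dyadic values of $\lambda$ is a test times a constant independent of $j$. It is supported in $K(r)$, and its value on $x_2(x_1)_+^\beta$ is $j$. Since $t_+^\beta$ is locally in $C^\beta$, Lemma~\ref{lem:lower} finishes the proof.
\end{proof}

\subsection{Discussion}\label{sec:discussion}

We first place the ADZ scale between its neighbours. Define $W^\alpha$ like $C^\alpha$, with $\lVert\cdot\rVert_1$ in place of $\lVert\cdot\rVert_\infty$. Define $\V^\alpha$ like $\sfN^\alpha$, with $W^\alpha$ in place of $C^\alpha$, an arbitrary finite measure in place of $\underline{dw}$, and equality almost everywhere. Then $\B_0^\alpha\subset\sfN_0^\alpha\subset\V_0^\alpha$. For integer $\alpha$, the space $\V^\alpha$ is locally the variation space of the activation function $t_+^{\alpha-1}$. Define $\loss_\B$ and $\loss_\V$ as in Definition~\ref{def:loss}, using these scales.

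\begin{prop}\label{prop:neighbours}
Every change of variables satisfies $\loss_\B(\Phi)\leq\frac n2$ and $\loss_\V(\Phi)\leq\frac{n-1}2$. Both are equalities if $\Phi$ is generic.
\end{prop}
\begin{proof}
See Appendix~\ref{app:neighbours}.
\end{proof}

So the count of $(n-1)/2$ nonclassical units in \cite[\S\,6.4]{S} predicts the loss correctly for the variation spaces. For the mixed norm it is too small by $1/6$ generically and by $1/2$ at worst. Of the three scales, only in the ADZ scale is a generic change of variables less harmful than the worst one.

The value $n/2$ for the Barron scale is classical in substance. It is the $n$-dimensional form of the estimate of Leibenson and Kahane, by which the Wiener norm of $e^{i\lambda\phi}$ grows like $\lambda^{1/2}$ for a nonlinear $C^2$ phase on the circle \cite{kahane}. That estimate quantifies the theorem of Beurling and Helson \cite{BH}. Theorem~\ref{thm:main}(a) is its analogue for the mixed norm.

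The value $(n-1)/2$ quantifies the theorem of E and Wojtowytsch \cite{EW} for generic smooth maps. They also observed that the singularities of functions in the variation space are rigid along hyperplanes, which is the idea behind our example $x_2(x_1)_+^\beta$. Our decomposition at scale $\lambda^{-1/2}$ follows Seeger, Sogge and Stein \cite{SSS}. He and Tian \cite{HT} used the theorem of \cite{SSS} to compare unmixed Radon-domain $L^p$ spaces with Sobolev spaces.

The norm dual to that of $\sfN^1$ is essentially the max-sliced Wasserstein distance. Bobkov and G\"otze \cite{BG} bounded the Wasserstein distance on a ball by the power $2/(n+2)$ of the max-sliced one. Niles-Weed and Shkrob \cite{NS} showed that this exponent is sharp; see also Zighem \cite{zighem}. In our language, this says roughly that an \emph{arbitrary} Lipschitz function may lack $n/2$ orders of ADZ smoothness. Theorem~\ref{thm:main}(c) shows that Barron functions in logarithmic coordinates already lack that many. The extremal waves are the Mellin characters $\prod_j(1+x_j)^{i\lambda v_j}$ of total degree zero.

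The decay $\lambda^{-1/3}$ at an inflection is familiar from the Airy function and the theory of caustics \cite{duistermaat}. What is needed here, in addition, is that such an inflection is generically unavoidable, and that the worse degeneracies which occur in high dimensions add nothing to the mixed norm. Lemma~\ref{lem:generic}, Lemma~\ref{lem:volume} and Theorem~\ref{thm:wave}(a) provide this without a classification of singularities. We know of no earlier result on changes of variables for the mixed norm.

Our results are local. We have not determined which numbers in $[\frac12,\frac n2]$ occur as losses, nor whether the infimum in Definition~\ref{def:loss} is attained for nonlinear $\Phi$.

\appendix

\section{Proof of Lemma \ref{lem:generic}}\label{app:generic}

Write $H=D^2\Phi(0)$ and $T=D^3\Phi(0)$. For each unit vector $v$, the maps $H\mapsto H_v$ and $T\mapsto T_v$ are linear and onto the symmetric bilinear and trilinear forms respectively.

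\emph{Some $Z_v$ is nonzero, for every $H$.} Suppose not. Then $H_v$ is nondegenerate on $v^\perp$ for all $v$. Its positive and negative spectral subspaces split the tangent bundle of the connected sphere $\sphere^{n-1}$ into continuous subbundles of ranks $k$ and $n-1-k$. As $H_{-v}=-H_v$, these ranks are equal, so $n-1=2k\geq2$.

Since $\sphere^{2k}$ is simply connected, both subbundles are orientable. Their Euler classes vanish, because $\sphere^{2k}$ has no cohomology in degree $k$. But their product is the Euler class of the tangent bundle, which is nonzero because the Euler characteristic is 2 \cite[\S\S\,9, 11]{MS}. This is a contradiction.

\emph{Counting dimensions.} Consider a smooth family of subspaces of codimension $c$ in the space of all $H$, indexed by a manifold of dimension $p$. Apply Sard's theorem to the projection from the total space of the family. It shows that, for almost every $H$, the indices whose subspace contains $H$ form a submanifold of dimension $p-c$. This submanifold may be empty, and it is empty if $p<c$.

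We use four such families. Below, $v,u,u'$ are unit vectors, $u,u'\perp v$ and $u'\neq\pm u$. The triples exist only for $n\geq3$.
\[
\begin{array}{llccc}
\text{index}&\text{condition}&p&c&p-c\\ \hline
(v,u)&u\in Z_v&2n-3&n-1&n-2\\
(v,u,u')&u,u'\in Z_v&3n-5&2n-3&n-2\\
(v,u)&H_vu=0&2n-3&n&n-3\\
(v,u,u')&u\in Z_v,\ H_vu'=0&3n-5&2n-2&n-3
\end{array}
\]
To find $c$, complete $u$ (and $u'$) to a basis of $v^\perp$, append $v$, and count the entries of the symmetric matrix $H_v$ that must vanish. Fix an $H$ for which all four conclusions hold.

\emph{Condition (G1).} For nonzero $u,u'$, the map $T\mapsto T_v(u,u',\cdot)$ is onto the linear forms, because multiplication by $uu'$ is injective in the symmetric algebra. So each index in the first two rows violates (G1) only on an affine subspace of codimension $n$ in the space of all $T$; in the first row we take $u'=u$. These subspaces form smooth families of dimension $n-2$, so their union is a null set.

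\emph{Condition (G2).} The manifold in the first row is nonempty, as shown above. Let $(v,u)$ belong to it, with $H_vu=\mu v$, and suppose that $H_vu'=0$ for some unit vector $u'$. If $\mu=0$, then $(v,u)$ belongs to the third row. If $\mu\neq0$, then $u'\neq\pm u$, and $\mu\ip v{u'}=H_v(u,u')=0$. In that case $(v,u,u')$ belongs to the fourth row.

Smooth images of manifolds of dimension $n-3$ cannot cover a nonempty manifold of dimension $n-2$. So $H_v$ is invertible for some $(v,u)$ in the first row. For this pair, $T_v(u,u,u)\neq0$ for all $T$ outside a hyperplane.

The set defined by (G1) and (G2) is semialgebraic and hence measurable. Fubini's theorem completes the proof. \qed

\section{Proof of Proposition \ref{prop:neighbours}}\label{app:neighbours}

\emph{Upper bounds.} The bound for $\B$ follows from \eqref{eq:wiener}.

For $\V$ we use the norms of restrictions to a ball containing $\supp\chi$. The dyadic block $G_\lambda$ of $G\in W^\alpha$ at frequency $\lambda\geq2$ satisfies $\lVert G_\lambda\rVert_1\lesssim\lambda^{-\alpha}\nm G{W^\alpha}$ and $G_\lambda=G_\lambda*\lambda\kappa(\lambda\cdot)$, with $\kappa$ as in Lemma~\ref{lem:flat}. As in Lemma~\ref{lem:upper}, it is thus enough to show that
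\[
\nm{\chi\,\kappa(\lambda(\phi_v-t))}{\V^\beta}\lesssim\lambda^{\beta-1+d/2}\qquad\text{uniformly in }v\text{ and }t.
\]
Split $\chi$ into bumps on balls of radius $\lambda^{-1/2}$ with bounded overlap. A piece on which $|\phi_v-t|\geq\lambda^{-1/2}$ is $O(\lambda^{-M})$ in $C^m$ for all $m$ and $M$. There are $O(\lambda^{d/2})$ other pieces.

To each of those apply \eqref{eq:flat}, with $z=\lambda^{1/2}(x-x_0)$ and $\xi=\lambda\nabla\phi_v(x_0)$. The ridge function with index $y$ has a profile of $W^\beta$ norm
\[
\lesssim|u|^{-1}(1+|u|)^\beta(1+|y|)^{-M},\qquad u=\xi+\lambda^{1/2}y .
\]
Since $|\xi|\asymp\lambda$ and $|u|^{-1}$ is locally integrable for $n\geq2$, the integral over $y$ is $\lesssim\lambda^{\beta-1}$, as required.

\emph{Lower bounds.} Let $\Phi$ be generic. Put $\Psi=a\,e^{i\lambda\phi_v}$, where $a\geq0$ is a fixed nonzero bump on a small ball. Then $\int e^{i\lambda\phi_v}\,\overline\Psi\asymp1$. By Lemma~\ref{lem:parts} there is $c>0$ such that $\hat\Psi(u)=O(\lambda^{-M})$ for $|u|\leq c\lambda$ and every $M$.

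For $\B$, take $v$ from (G2) and centre the ball at 0. As in \eqref{eq:ft}, $|\hat\Psi|\lesssim\lambda^{-n/2}$ everywhere. Hence $|\int F\,\overline\Psi|\lesssim\lambda^{-\beta-n/2}\nm F{\B^\beta}$.

For $\V$, centre the ball at a point where $\sigma_{\phi_v}>0$. By Lemma~\ref{lem:volume} there are such points arbitrarily close to 0. For large $\lambda$, the bound \eqref{eq:sup} and the bound for far directions give $|\rad\{\Psi\}|\lesssim\lambda^{-d/2}$. Split each profile as $G=(G-PG)+PG$, as at the end of \S\,\ref{sec:wave}, with $P$ cutting off below $c\lambda$. Since $\lVert G-PG\rVert_1\lesssim\lambda^{-\beta}\nm G{W^\beta}$, we get $|\int F\,\overline\Psi|\lesssim\lambda^{-\beta-d/2}\nm F{\V^\beta}$.

The proof of Lemma~\ref{lem:lower} applies to these functionals, with $Y=\B^{\beta+s}$. It shows that $s\geq n/2$ if all $f\circ\Phi$ with $f\in Y$ lie in $\B_0^\beta$, and that $s\geq d/2$ if they all lie in $\V_0^\beta$. Since $Y\subset\V_0^{\beta+s}$, both equalities follow. \qed

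\end{document}
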